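# FIRST-ORDER LOPSIDED CONVERGENCE: SELECTION OF MAXINF-POINTS FOR TAME BIFUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under ancillary tight lopsided convergence, cluster points of maxinf-points solve the limit problem. We determine which solutions arise in this way for approximations $F+t_\nu H^\nu$. Here $F$ is tame (for instance semialgebraic, or real analytic on a box), with bounded domain and finite value, and $H^\nu$ converges uniformly to an arbitrary continuous $H$. A single derived bifunction, independent of $H$, yields the exact set of possible cluster points and the first-order term of the optimal value. After almost every linear tilt of $H$, the whole sequence of maxinf-points converges. No convexity, uniqueness or second-order condition is used. We obtain limit laws for sample average approximations with Lipschitz integrands and tame mean. Among the regular Denjoy–Carleman classes, the expansion and the convergence for a dense set of directions hold precisely for the quasi-analytic ones.

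**Keywords:** lopsided convergence, maxinf-points, selection of solutions, o-minimal structures, sample averages, quasi-analytic classes.

**AMS Classification:** 90C31, 90C47, 49J45, 03C64

## 1 First-order convergence of bifunctions

For a bifunction $F:C\times D\to\mathbb R$, with $C\subset\mathbb R^n$ and $D\subset\mathbb R^m$, write $\operatorname{supinf}F=\sup_x\inf_yF(x,y)$. A point $x\in C$ is an *$\varepsilon$-maxinf-point* if $F(x,\cdot)\ge\operatorname{supinf}F-\varepsilon$, and a *maxinf-point* if this holds with $\varepsilon=0$.

The approximation theory for such points rests on lopsided convergence, due to Attouch and Wets [3] and developed in [13]. The main theorem of Jofré and Wets [14, Theorem 3.2] concerns bifunctions $F^\nu$ that lop-converge ancillary tightly to $F$, with $\operatorname{supinf}F$ finite. It asserts that cluster points in $C$ of $\varepsilon_\nu$-maxinf-points are $\varepsilon$-maxinf-points of $F$ when $\varepsilon_\nu\searrow\varepsilon$. Under full tightness the values converge too. Royset and Wets [20] extended this to non-product domains and quantified it by a distance.

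When $F$ has several maxinf-points, these results leave three questions open. Does the approximating sequence converge? Which solution does it choose? What is the leading term of the error in the value?

Suppose $F^\nu=F+t_\nu H^\nu$ with $t_\nu\searrow0$ and $H^\nu\to H$. If there is no $y$-variable, continuity and compactness suffice for an answer: one maximizes $H$ over $\operatorname{argmax}F$. See Danskin [6], and Anzellotti and Baldo [1] and Attouch [2] for the resulting selection principles. For bifunctions, expansions are known in the concave-convex case [8, 17, 21], and otherwise under uniqueness of multipliers or second-order conditions; see Bonnans and Shapiro [5] and Meitz and Shapiro [16].

We replace those conditions by *tameness* of $F$, that is, definability in an o-minimal structure. The direction $H$ need only be continuous. For bounded domains and finite $\operatorname{supinf}F$, we construct a tame set $C'$, a map $\pi:C'\to\mathbb R^n$ and a *derived bifunction* $F'$, all independent of $H$, such that

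$$\operatorname{supinf}F^\nu=\operatorname{supinf}F+t_\nu\sup_{z\in C'}\inf_y\big[F'(z,y)+H(\pi(z),y)\big]+o(t_\nu).$$

The possible cluster points of maxinf-points are exactly the images under $\pi$ of the solutions of the problem on the right. The theorem also allows moving and coupled domains, other scales and, under tightness, unbounded domains.

Using o-minimality to force the convergence of values is a known idea; compare Bolte, Gaubert and Vigeral [4]. In particular, for a single *tame* $H$, the existence of the derivative above follows at once from the monotonicity theorem. What is new here, to our knowledge, is the derived problem that governs values and solutions for all continuous directions, its statistical consequences, and the exact smoothness threshold.

Examples are given in §2 and the convergence notion in §3. The main theorems are in §4. Sample averages are treated in §5, and §6 shows that $C^\infty$ smoothness cannot replace tameness.

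## 2 Examples

### 2.1 A polynomial bifunction

One might guess that the selected solution maximizes, over $\operatorname{argmaxinf}F$, the minimum of $H(x,\cdot)$ on $\operatorname{argmin}F(x,\cdot)$. This is false.

**2.1 Example** (selection depends on nearby sections). *On $[0,1]^2$ let*

$$F(x,y)=x^2(1-x)^2(1-x-2y),\qquad H(x,y)=y+x/4 .$$

*The guess selects $x=1$, but the maxinf-points of $F+tH$ tend to $0$ as $t\searrow0$.*

**Detail.** We have $\operatorname{supinf}F=0$ and $\operatorname{argmaxinf}F=\{0,1\}$. The sections $F(0,\cdot)$ and $F(1,\cdot)$ vanish, so the guess compares $0$ with $1/4$. With $u=x^2(1-x)^2/t$,

$$\inf_y\,[F/t+H](x,y)=\min\{u(1-x),\,1-u(1+x)\}+x/4\le 1/2-x/4,$$

as one sees by averaging the two terms with weights $(1+x)/2$ and $(1-x)/2$. Equality holds when $u=1/2$, which occurs at points $x_t\to0$. Hence the value is $t/2+o(t)$ and the maxinf-points tend to $0$. $\square$

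Along $x_t=\sqrt{ct}$, the sections $F(x_t,\cdot)/t$ tend to $c(1-2y)$, for every $c\ge0$. None of these limits dominates the others. A first-order limit must therefore be allowed to have several sections, or *branches*, over one point.

### 2.2 Sample averages

Let $F(x,y)=E f(\xi,x,y)$, and let $F^\nu$ be the average of $f$ over $\nu$ independent observations. Then $F^\nu=F+\nu^{-1/2}H^\nu$, where $H^\nu$ typically converges in law to a Gaussian process. Its paths need not be tame, even when $F$ is. For instance, if $f(\xi,x,y)=\ell((x,y)+\xi)$ with $\xi$ standard Gaussian and $\ell$ any Lipschitz function, then $F$ is real analytic.

### 2.3 Moving domains and other scales

Penalization, regularization and relaxation of constraints replace $F$ by a family $\Phi_t$ whose domain may depend on $t$. An additional error of size $\lambda(t)$ leads to

$$F^\nu=\Phi_{t_\nu}+\lambda(t_\nu)H^\nu .$$

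This is the form we treat. The choice $\Phi_t=F+tH_1+\dots+t^{k-1}H_{k-1}$ with tame terms, and $\lambda(t)=t^k$, gives selection at order $k$.

## 3 Branched lopsided convergence

A bifunction $G$ is henceforth real-valued on a domain $\{(x,y)\mid x\in C,\ y\in D(x)\}$, with $C$ and the sets $D(x)$ nonempty. We set $G(x,y)=\infty$ for $x\in C$, $y\notin D(x)$. Given bifunctions $G^\nu$, put $g^\nu(x)=\inf_yG^\nu(x,y)$ on $C^\nu$ and $g^\nu=-\infty$ elsewhere.

**3.1 Definition** (branched lop-convergence). *Let $\Lambda$ be a set of pairs $(x,\varphi)$ with $x\in\mathbb R^n$ and $\varphi:\mathbb R^m\to\overline{\mathbb R}$. The bifunctions $G^\nu$ converge to $\Lambda$ if:*

*(a) whenever $x^\nu\in C^\nu$ tends to $x$ along a subsequence, there are $(x,\varphi)\in\Lambda$ and a further subsequence along which every $y$ admits $y^\nu\to y$ with $\limsup_\nu G^\nu(x^\nu,y^\nu)\le\varphi(y)$;*

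*(b) for each $(x,\varphi)\in\Lambda$ there are $x^\nu\in C^\nu$ tending to $x$ such that $\liminf_\nu G^\nu(x^\nu,y^\nu)\ge\varphi(y)$ whenever $y^\nu\to y$.*

*The convergence is ancillary tight if the sequences in (b) can be chosen so that, for each $\varepsilon>0$, some compact $B_\varepsilon$ satisfies $\inf_{B_\varepsilon}G^\nu(x^\nu,\cdot)\le g^\nu(x^\nu)+\varepsilon$ for large $\nu$. It is tight if, in addition, for each $\varepsilon>0$ some compact $A_\varepsilon$ satisfies $\sup_{A_\varepsilon}g^\nu\ge\sup g^\nu-\varepsilon$ for large $\nu$.*

When $C^\nu\to C$, the definition of [14], read along subsequences, is the case of one branch $F(x,\cdot)$ over each $x\in C$. The argument of [13, 14] extends to several branches.

**3.2 Proposition** (convergence of inf-projections). *Suppose $G^\nu$ converges ancillary tightly to $\Lambda$. Then $g^\nu$ hypo-converges to*

$$h(x)=\sup\{\inf\varphi\mid(x,\varphi)\in\Lambda\}.$$

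*If $\sup h$ is finite and $\varepsilon_\nu\to\varepsilon$, cluster points of $\varepsilon_\nu$-maxinf-points of $G^\nu$ lie in $\varepsilon\text{-}\operatorname{argmax}h$.*

*If the convergence is tight, then $\operatorname{supinf}G^\nu\to\sup h$. If this limit is also finite, every point of $\varepsilon\text{-}\operatorname{argmax}h$ is a limit of $\varepsilon_\nu$-maxinf-points for some $\varepsilon_\nu\to\varepsilon$.*

**Proof.** Let $x^\nu\to x$ with $\limsup g^\nu(x^\nu)>-\infty$. Apply 3.1(a) to a subsequence realizing this upper limit. The upper limit is then at most $\varphi(y)$ for all $y$, hence at most $h(x)$.

Next take $(x,\varphi)\in\Lambda$ and a sequence $x^\nu$ supplied by ancillary tightness. If $\liminf g^\nu(x^\nu)<\beta$ and $\varepsilon>0$, then along a subsequence there are $y^\nu\in B_\varepsilon$ with $G^\nu(x^\nu,y^\nu)<\beta+\varepsilon$. At a cluster point $y$, condition 3.1(b) gives $\varphi(y)\le\beta+\varepsilon$. Thus $\liminf g^\nu(x^\nu)\ge\inf\varphi$. The inner limit of the hypographs of $g^\nu$ is closed, so it contains the hypograph of $h$. This proves hypo-convergence.

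In particular $\liminf_\nu\sup g^\nu\ge\sup h$. A cluster point $\bar x$ of $\varepsilon_\nu$-maxinf-points therefore satisfies $h(\bar x)\ge\sup h-\varepsilon$.

For compact $A$, the first paragraph gives $\limsup_\nu\sup_Ag^\nu\le\sup h$. So the values converge under tightness. Finally, for $\bar x\in\varepsilon\text{-}\operatorname{argmax}h$, choose $x^\nu\to\bar x$ with $g^\nu(x^\nu)\to h(\bar x)$, and put $\varepsilon_\nu=\max\{\varepsilon,\sup g^\nu-g^\nu(x^\nu)\}$. $\square$

We now show that for tame families such a limit always exists. Fix an o-minimal structure on the real field, and call its definable sets and functions *tame*. Two examples are the semialgebraic sets and the structure generated by functions analytic near compact boxes. Both are polynomially bounded. We use the following facts; see [7] for the first three and Lion and Speissegger [22] for the last.

- **(T1)** Sets and functions defined from tame ones by first-order formulas are tame. This covers closures, infima, suprema and limits.
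- **(T2)** A tame function on $(0,1]$ has a limit in $\overline{\mathbb R}$ at $0$.
- **(T3)** If that limit is $0$ and the structure is polynomially bounded, the function is $O(t^\alpha)$ for some $\alpha>0$.
- **(T4)** The closure, in the Hausdorff metric, of a uniformly bounded tame family of nonempty compact sets is again a tame family.

A family of bifunctions $\{\Psi_t\}_{0<t\le1}$, with domains given by $C_t$ and $D_t(\cdot)$, is *tame* if $(t,x,y)\mapsto\Psi_t(x,y)$ is tame. Given $t_\nu\to0$, the notation $H^\nu\to H$ means that $H$ is continuous on $\mathbb R^{n+m}$, that $H^\nu$ is real-valued on the domain of $\Psi_{t_\nu}$, and that $H^\nu-H\to0$ uniformly on bounded parts of these domains.

Let $\mathcal E$ be the space of all lsc functions $\varphi:\mathbb R^m\to\overline{\mathbb R}$. Put

$$e_\varphi(w)=\min\{1,\operatorname{dist}(w,\operatorname{epi}\varphi)\},\qquad d(\varphi,\psi)=\sup_{w\in\mathbb R^{m+1}}\frac{|e_\varphi(w)-e_\psi(w)|}{1+|w|}.$$

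The functions $e_\varphi$ are bounded and 1-Lipschitz, so $d$-convergence amounts to their pointwise convergence. Hence $d$ metrizes epi-convergence and $\mathcal E$ is compact [18, 4.7 and 4.18]. Give $\mathbb R^n\times\mathcal E$ the sum metric, and set

$$\Gamma_t=\{(x,\operatorname{cl}\Psi_t(x,\cdot))\mid x\in C_t\},$$

where $\operatorname{cl}$ denotes the lsc hull.

**3.3 Theorem** (tame families have branched limits). *For every tame family $\{\Psi_t\}$ there are a tame set $C'$, a tame map $\pi:C'\to\mathbb R^n$ and a tame function $F':C'\times\mathbb R^m\to\overline{\mathbb R}$ such that*

$$\Lambda=\{(\pi(z),F'(z,\cdot))\mid z\in C'\}$$

*is closed in $\mathbb R^n\times\mathcal E$ and is the set limit of $\Gamma_{t_\nu}$ for every $t_\nu\to0$. If $H^\nu\to H$, then $\Psi_{t_\nu}+H^\nu$ converges in the sense of 3.1 to*

$$\{(x,\varphi+H(x,\cdot))\mid(x,\varphi)\in\Lambda\}.$$

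**Proof.** Call $\psi\in\mathcal E$ elementary if it is real on a finite set and $\infty$ elsewhere. Elementary functions are semialgebraic. They are also dense in $\mathcal E$: if $(y_i,r_i)$ is a dense sequence in $\operatorname{epi}\varphi$, the functions $y\mapsto\inf\{r_i\mid i\le k,\ y_i=y\}$ epi-converge to $\varphi$.

For $\zeta=(u,\psi)$ with $\psi$ elementary, the function

$$t\mapsto\operatorname{dist}(\zeta,\Gamma_t)=\inf_{x\in C_t}\big[\,|x-u|+d(\psi,\operatorname{cl}\Psi_t(x,\cdot))\big]$$

is tame by (T1). By (T2) it has a limit $\delta(\zeta)\in[0,\infty]$ at $0$. Distance functions are 1-Lipschitz, so by density this limit exists for every $\zeta\in\mathbb R^n\times\mathcal E$.

Let $\Lambda=\{\delta=0\}$, a closed set. For any $t_\nu\to0$, each point of $\Lambda$ is a limit of points of $\Gamma_{t_\nu}$. Each cluster point of such points has $\delta=0$. Thus $\Gamma_{t_\nu}\to\Lambda$.

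To parametrize $\Lambda$, let $\sigma$ denote the stereographic embedding of a Euclidean space in its sphere. For a closed set $E$, let $\widehat E$ be $\sigma(E)$ together with the pole. Set convergence of closed sets $E$ is equivalent to Hausdorff convergence of the sets $\widehat E$. Apply (T4) to the family

$$\{t\}\times\{\sigma(x)\}\times\widehat{E_{t,x}},\qquad E_{t,x}=\operatorname{epi}\operatorname{cl}\Psi_t(x,\cdot),\quad x\in C_t .$$

Its closure is a tame family of sets $\{t_z\}\times\{u_z\}\times\widehat{E_z}$, each $E_z$ being a closed epigraph. Let $C'$ consist of those $z$ for which $t_z=0$ and $u_z$ is not the pole. Define $\pi(z)=\sigma^{-1}(u_z)$ and $\operatorname{epi}F'(z,\cdot)=E_z$. These objects are tame. They describe exactly the limits of points of $\Gamma_{t_\nu}$ with $t_\nu\to0$, that is, the points of $\Lambda$.

It remains to check 3.1. If $x^\nu\in C_{t_\nu}$ tends to $x$ along a subsequence, compactness of $\mathcal E$ gives a further subsequence along which $\Psi_{t_\nu}(x^\nu,\cdot)$ epi-converges to some $\varphi$. Then $(x,\varphi)\in\Lambda$. Conversely, each point of $\Lambda$ arises in this way along the full sequence. Also $H^\nu(x^\nu,y^\nu)\to H(x,y)$ whenever $(x^\nu,y^\nu)\to(x,y)$ within the domains. The two inequalities characterizing epi-convergence [18, 7.2] now give 3.1(a) and 3.1(b). $\square$

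## 4 Selection and convergence of maxinf-points

Let $\{\Phi_t\}$ be a tame family with finite values $v(t)=\operatorname{supinf}\Phi_t$, and let $\lambda:(0,1]\to(0,\infty)$ be tame. Apply Theorem 3.3 to

$$\Psi_t=(\Phi_t-v(t))/\lambda(t).$$

The resulting triple $(C',\pi,F')$ depends only on $\Phi$ and $\lambda$. For continuous $H$, the *derived problem* is the maxinf-problem for

$$F'_H(z,y)=F'(z,y)+H(\pi(z),y).$$

Write

$$V(H)=\operatorname{supinf}F'_H,\qquad X_\varepsilon(H)=\pi(\varepsilon\text{-}\operatorname{argmaxinf}F'_H),\qquad h_H(x)=\sup_{\pi(z)=x}\inf_yF'_H(z,y).$$

Given $t_\nu\to0$ and $H^\nu\to H$, put $\lambda_\nu=\lambda(t_\nu)$ and

$$F^\nu=\Phi_{t_\nu}+\lambda_\nu H^\nu,\qquad G^\nu=(F^\nu-v(t_\nu))/\lambda_\nu=\Psi_{t_\nu}+H^\nu .$$

By Theorem 3.3, the $G^\nu$ converge in the sense of 3.1. We say that *the domains are bounded* if those of all the $\Phi_t$ lie in one ball.

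**4.1 Theorem** (selection of maxinf-points). *In this setting, suppose that $V(H)$ is finite and that the convergence of $G^\nu$ is ancillary tight.*

*(a) If $\varepsilon_\nu\to\varepsilon\ge0$, every cluster point of $(\lambda_\nu\varepsilon_\nu)$-maxinf-points of $F^\nu$ belongs to $X_\varepsilon(H)$.*

*If the convergence is tight, then also:*

*(b) $\operatorname{supinf}F^\nu=v(t_\nu)+\lambda_\nu V(H)+o(\lambda_\nu)$.*

*(c) Every point of $X_\varepsilon(H)$ is a limit of $(\lambda_\nu\varepsilon_\nu)$-maxinf-points for some $\varepsilon_\nu\to\varepsilon$. Every point of $X_0(H)$ is a limit of unique exact maxinf-points after a uniformly vanishing change of the $H^\nu$.*

*When the domains are bounded, finiteness and tightness are automatic, and $X_0(H)\ne\emptyset$.*

**Proof.** The function $h$ of Proposition 3.2 is $h_H$, and $\sup h_H=V(H)$. The branches of $\Lambda$ over a point $x$ form a compact subset of $\mathcal E$. The function $\varphi\mapsto\inf[\varphi+H(x,\cdot)]$ is upper semicontinuous under epi-convergence. So the supremum defining $h_H(x)$ is attained whenever $x\in\pi(C')$, and

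$$X_\varepsilon(H)=\varepsilon\text{-}\operatorname{argmax}h_H .$$

The $(\lambda_\nu\varepsilon_\nu)$-maxinf-points of $F^\nu$ are the $\varepsilon_\nu$-maxinf-points of $G^\nu$. Proposition 3.2 thus gives (a), (b) and the first part of (c).

For $\bar x\in X_0(H)$, take $x^\nu\to\bar x$ and $\varepsilon_\nu\to0$ from that first part. Add $\varepsilon_\nu+1/\nu$ to the single section $H^\nu(x^\nu,\cdot)$. Then $x^\nu$ becomes the unique maxinf-point.

For bounded domains, one ball serves as $A_\varepsilon$ and one as $B_\varepsilon$. Since $\operatorname{supinf}\Psi_t=0$, the values $\operatorname{supinf}G^\nu$ are eventually bounded. Their limit $V(H)$ is therefore finite. The hypo-limit $h_H$ is usc and equals $-\infty$ outside a ball, so it attains its supremum. $\square$

For $\Phi_t\equiv F$ and $\lambda(t)=t$, part (a) replaces the set $\operatorname{argmaxinf}F$ in [14, Theorem 3.2] by $X_0(H)$. By (c), no smaller set works for all $H^\nu\to H$. In Example 2.1 the two sets are $\{0,1\}$ and $\{0\}$. The next theorem shows that reduction to a single point is typical. Put $H_p(x,y)=H(x,y)+\langle p,x\rangle$.

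**4.2 Theorem** (convergence of the whole sequence). *In the same setting, suppose the domains are bounded.*

*(a) For every continuous $H$ and Lebesgue-almost every $p\in\mathbb R^n$, the set $X_0(H_p)$ is a single point $\bar x(p)$. For such $p$, whenever $t_\nu\to0$, $H^\nu\to H_p$ and $\varepsilon_\nu\to0$, every sequence $x^\nu$ of $(\lambda_\nu\varepsilon_\nu)$-maxinf-points of $F^\nu$ converges to $\bar x(p)$.*

*(b) If the structure is polynomially bounded, there is $\alpha>0$, depending only on $\Phi$ and $\lambda$, such that for every locally Lipschitz $H$,*

$$\operatorname{supinf}(\Phi_t+\lambda(t)H)=v(t)+\lambda(t)\big[V(H)+O(t^\alpha)\big].$$

*For such $H$ and almost every $p$, the sequences in (a) satisfy*

$$|x^\nu-\bar x(p)|=O\big((t_\nu^\alpha+\eta_\nu+\varepsilon_\nu)^{1/2}\big),\qquad \eta_\nu=\sup|H^\nu-H_p| .$$

**Proof.** We use the standard tilting argument. The function

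$$W(p)=V(H_p)=\max_x\,[h_H(x)+\langle p,x\rangle]$$

is finite and convex, and $X_0(H_p)\subset\partial W(p)$. Wherever $W$ is differentiable, $X_0(H_p)=\{\nabla W(p)\}$. Boundedness and Theorem 4.1(a) then prove (a).

For (b), let the domains lie in the closed ball $B$ of radius $R$ about the origin. The sets $\Gamma_t$ lie in a common compact subset of $\mathbb R^n\times\mathcal E$, so their Hausdorff distance $\omega(t)$ to $\Lambda$ tends to $0$. This function is tame by (T1) and Theorem 3.3. By (T3), $\omega(t)=O(t^\alpha)$ for some $\alpha>0$.

Let $L$ bound both $|H|$ and the Lipschitz constant of $H$ on $B$, and put $K=R+2L+2$. With $J(x,\varphi)=\inf[\varphi+H(x,\cdot)]$, we have

$$\operatorname{supinf}(\Psi_t+H)=\sup_{\Gamma_t}J,\qquad V(H)=\sup_\Lambda J,$$

and both numbers lie in $[-L,L]$.

For small $t$, take $\omega(t)<\delta<1/K$. Let $\Gamma,\Gamma'$ be the sets $\Gamma_t,\Lambda$ in either order. Given $(x',\varphi')\in\Gamma'$, choose $(x,\varphi)\in\Gamma$ within distance $\delta$. For $\sup_\Gamma J<\beta<\sup_\Gamma J+1$, there is $y$ with

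$$w=(y,\beta-H(x,y))\in\operatorname{epi}\varphi .$$

Here $(x,y)\in B$ and $1+|w|\le K$. Thus $e_{\varphi'}(w)\le K\delta<1$, and some $(y',r')\in\operatorname{epi}\varphi'$ lies within $K\delta$ of $w$. Since $(x',y')\in B$,

$$J(x',\varphi')\le r'+H(x',y')\le\beta+(K+L+LK)\delta .$$

Letting $\beta$ and $\delta$ decrease gives

$$|\operatorname{supinf}(\Psi_t+H)-V(H)|\le(K+L+LK)\,\omega(t).\tag{1}$$

This is the asserted expansion.

By Alexandrov's theorem, for almost every $p$ there is $c$ such that

$$W(p+q)\le W(p)+\langle q,\bar x(p)\rangle+c|q|^2\qquad(|q|\le1).$$

For the directions $H_{p+q}$ with $|q|\le1$, the right side of (1) has a common bound $\kappa t^\alpha$. Hence, for large $\nu$,

$$g^\nu(x^\nu)\ge W(p)-\kappa t_\nu^\alpha-\eta_\nu-\varepsilon_\nu,\qquad g^\nu(x^\nu)+\langle q,x^\nu\rangle\le W(p+q)+\kappa t_\nu^\alpha+\eta_\nu .$$

With $\delta_\nu=2\kappa t_\nu^\alpha+2\eta_\nu+\varepsilon_\nu$, subtraction yields $\langle q,x^\nu-\bar x(p)\rangle\le c|q|^2+\delta_\nu$. Maximizing over $|q|=\sqrt{\delta_\nu}$ gives $|x^\nu-\bar x(p)|\le(c+1)\sqrt{\delta_\nu}$. $\square$

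**4.3 Remark** (scope). These theorems sharpen the conclusions of [14] for approximations with a tame principal part. They make no assertion about arbitrary lop-convergent sequences, and §6 shows that some restriction is unavoidable. The tilt in 4.2 need not preserve a special class, such as bifunctions vanishing on the diagonal. Theorem 4.1 involves no tilt.

## 5 Limit laws for sample averages

In this section $F$ is continuous on a compact product $C\times D$, $\Phi_t\equiv F$ and $\lambda(t)=t$. Continuous functions on $C\times D$ are extended continuously to $\mathbb R^{n+m}$ when needed. Put

$$v=\operatorname{supinf}F,\qquad S=\operatorname{argmaxinf}F,\qquad Y(x)=\operatorname{argmin}_DF(x,\cdot).$$

We treat the concave case alongside the tame one. There $h_H$ is given by a mixed-strategy form of the formulas of Mills [17] and Gol'shtein [8].

**5.1 Lemma** (dependence on the direction). *Suppose that $F$ is tame, or that $C$ is convex and $F$ is concave in $x$. For each continuous $H$ there is $h_H$ such that*

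$$g^\nu=\inf_y\,[(F-v)/t_\nu+H^\nu](\cdot,y)$$

*hypo-converges to $h_H$ whenever $t_\nu\searrow0$ and $H^\nu\to H$. It is finite on $S$ and $-\infty$ elsewhere. For $x\in S$ and continuous $G$,*

$$\min_{Y(x)}G(x,\cdot)\le h_{H+G}(x)-h_H(x)\le\max_{Y(x)}G(x,\cdot).\tag{2}$$

**Proof.** We may assume $v=0$ and $H^\nu=H$. If $x^\nu\to x\notin S$, continuity gives $g^\nu(x^\nu)\to-\infty$. Also $g^\nu\le\max H$ everywhere and $g^\nu\ge\min H$ on $S$. So any hypo-limit is finite exactly on $S$.

In the tame case, hypo-convergence follows from 3.2 and 3.3. By continuity, every branch over $x\in S$ equals $\infty$ outside $Y(x)$. This gives (2).

In the concave case, let $\mathcal M$ be the set of probability measures $\mu$ on $D$ with $\int F(x,\cdot)\,d\mu\le0$ for all $x\in C$. It is weakly compact, and nonempty by the minimax theorem. For $x\in S$ define

$$h_H(x)=\min_{\mu\in\mathcal M}\int H(x,\cdot)\,d\mu .$$

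Each $\mu\in\mathcal M$ is carried by $Y(x)$, so (2) holds. Since $g^\nu(u)\le\int H(u,\cdot)\,d\mu$ for all $u\in C$, the upper inequality for hypo-convergence holds too.

For the lower inequality, fix $\bar x\in S$ and apply the minimax theorem to

$$F(x,y)/t_\nu+H(\bar x,y)-|x-\bar x| .$$

Let $m_\nu$ be its value, $x^\nu$ a maxinf-point and $\mu^\nu$ an optimal measure on $D$. Then

$$\int H(\bar x,\cdot)\,d\mu^\nu\le m_\nu\le h_H(\bar x)-|x^\nu-\bar x| .$$

As $m_\nu$ is bounded above, $\max_x\int F(x,\cdot)\,d\mu^\nu\le O(t_\nu)$. All cluster points of $\mu^\nu$ thus lie in $\mathcal M$. It follows that $m_\nu\to h_H(\bar x)$ and $x^\nu\to\bar x$. Uniform continuity of $H$ gives $\liminf g^\nu(x^\nu)\ge h_H(\bar x)$. $\square$

Now let $F=Ef(\xi,\cdot,\cdot)$. Assume that $f$ is measurable in $\xi$, square integrable at one point, and Lipschitz on $C\times D$ with a square integrable constant. Let $F^\nu$ be the average over $\nu$ independent copies of $\xi$. By the central limit theorem of Jain and Marcus [12],

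$$Z^\nu=\sqrt\nu\,(F^\nu-F)$$

converges in law, in the space of continuous functions on $C\times D$, to a centered Gaussian element $Z$ with the covariance of $f$.

Consider the following condition, which holds trivially if $S$ is a single point.

**(N)** For distinct $x,x'\in S$ and probability measures $\mu$ on $Y(x)$, $\mu'$ on $Y(x')$, the variable $\int f(\xi,x,\cdot)\,d\mu-\int f(\xi,x',\cdot)\,d\mu'$ has positive variance.

Without the $y$-variable, this is the condition of Kim and Pollard [15, Lemma 2.6]. The uniqueness proof below adapts their conditioning argument.

**5.2 Theorem** (limit law of values and maxinf-points). *Under these assumptions on $f$, let $F$ be as in Lemma 5.1. Then $\sqrt\nu\,(\operatorname{supinf}F^\nu-v)$ converges in law to $\max h_Z$.*

*If (N) holds, $h_Z$ almost surely has a unique maximizer $x(Z)$. For any numbers $\varepsilon_\nu\to0$ and any measurable $(\varepsilon_\nu/\sqrt\nu)$-maxinf-points $x^\nu$ of $F^\nu$,*

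$$\big(\sqrt\nu\,(\operatorname{supinf}F^\nu-v),\ x^\nu\big)\to\big(\max h_Z,\ x(Z)\big)\quad\text{in law}.$$

**Proof.** We first prove uniqueness under (N). Fix distinct $x,x'\in S$. The signed measures $\rho=\delta_x\otimes\mu-\delta_{x'}\otimes\mu'$ occurring in (N) form a convex, weak\* compact set. The function $\rho\mapsto E\langle Z,\rho\rangle^2$ is continuous on it, by dominated convergence. Let $\rho_0$ be a minimizer, and put

$$\eta=\langle Z,\rho_0\rangle,\qquad G=E[\eta Z]/E\eta^2 .$$

The denominator is positive by (N). Minimality gives $\langle G,\rho\rangle\ge1$ for every such $\rho$. In particular, $G(x,y)-G(x',y')\ge1$ for $y\in Y(x)$ and $y'\in Y(x')$.

The set $T=\{(u,y)\mid u\in S,\ y\in Y(u)\}$ is compact. So there are closed balls $O\ni x$ and $O'\ni x'$, with rational centers and radii, such that

$$G(u,y)-G(u',y')\ge1/2\quad\text{for }(u,y),(u',y')\in T,\ u\in O,\ u'\in O' .$$

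Let $\Delta(H)=\max_Oh_H-\max_{O'}h_H$. By (2), $\Delta$ is continuous, and $s\mapsto\Delta(H+sG)$ is strictly increasing for every $H$. The Gaussian element $Z-\eta G$ is uncorrelated with $\eta$, hence independent of it. Since $\eta$ has no atoms, conditioning on $Z-\eta G$ gives $P(\Delta(Z)=0)=0$.

Only countably many pairs $(O,O')$ occur. If $x$ and $x'$ both maximize $h_Z$, then $\Delta(Z)=0$ for their pair. Thus the maximizer is almost surely unique. By (2) and compactness, $x(H)$ is continuous on the $G_\delta$ set of those $H$ for which it is unique.

The laws of $(Z^\nu,x^\nu)$ are tight. Along any subsequence converging in law, Skorokhod's theorem lets us assume $(Z^\nu,x^\nu)\to(Z,X)$ almost surely. The approximate optimality of $x^\nu$ for $F+Z^\nu/\sqrt\nu$ is a closed condition on the pair, so it is preserved. By Lemma 5.1 and compactness of $C$, the rescaled values tend to $\max h_Z$, and $X$ maximizes $h_Z$. Under (N), $X=x(Z)$, so all subsequential limit laws agree. The same argument applied to $Z^\nu$ alone proves the statement about values without (N). $\square$

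For concave-convex problems, the limit law of the value is due to Shapiro [21]. Theorem 5.2 covers every real analytic mean on a box, however degenerate its solution set and active sets may be.

## 6 Quasi-analyticity is the exact threshold

Call a sequence $1\le M_0\le M_1\le\cdots$ *regular* if $M_k/k!$ is log-convex. Its Denjoy–Carleman class $\mathcal C(M)$ consists of the functions that are smooth near a given box and satisfy there

$$|\partial^\beta F|\le A^{|\beta|+1}M_{|\beta|}\quad\text{for all }\beta,$$

for some $A$. The class is quasi-analytic exactly when $\sum_kM_k/M_{k+1}=\infty$. We use two known results.

- In the quasi-analytic case, these functions, restricted to their boxes, are definable in a polynomially bounded o-minimal structure (Rolin, Speissegger and Wilkie [19]).
- Otherwise there is a smooth $\theta\ge0$ on $\mathbb R$, with compact support and integral $1$, such that $|\theta^{(k)}|\le2^kM_k$ for all $k$ [11, Theorem 1.3.5].

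That perturbed optimal values can lack directional derivatives is familiar in nonlinear programming; compare [5, 9, 10]. The next theorem locates the threshold for both values and solutions.

**6.1 Theorem** (smoothness needed for selection). *For a regular sequence $M$, the following are equivalent. In (b) and (c), $F$ ranges over $\mathcal C(M)$ on $[0,1]^n\times[0,1]^m$, for all $n,m$.*

*(a) $\mathcal C(M)$ is quasi-analytic.*

*(b) For every $F$ and every continuous $H$, the quotient $[\operatorname{supinf}(F+tH)-\operatorname{supinf}F]/t$ converges as $t\searrow0$.*

*(c) For every $F$, the continuous $H$ for which $\operatorname{argmaxinf}(F+tH)$ converges to a single point are dense in the uniform norm.*

*If (a) fails, both convergences fail on an open set of directions $H$ for some $F\in\mathcal C(M)$ with $n=m=1$ that is affine in $y$.*

**Proof.** Under (a), Theorems 4.1 and 4.2 give (b) and (c).

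Suppose (a) fails. Translate $\theta$ so that its support begins at $0$, and let $\psi(x)=\int_{-\infty}^x\theta$. This function is nondecreasing, at most $1$, and positive exactly on $(0,\infty)$. It satisfies the bounds of $\mathcal C(M)$ on all of $\mathbb R$.

Set $\gamma_1=1$ and $\gamma_{k+1}=2^{-k}\gamma_k\psi(2^{-k-1})$. Let $c_k=1$ for even $k$ and $c_k=3$ for odd $k$. Define

$$a(x)=\sum_{k\ge1}\gamma_k\psi(x-2^{-k-1}),\qquad b(x)=\sum_{k\ge1}c_k\gamma_k\psi(x-2^{-k-1}).$$

Since $\sum\gamma_k<\infty$, both belong to $\mathcal C(M)$. They are nondecreasing, vanish at $0$ and are positive for $x>0$.

At $x=2^{-k}$, the terms of $a$ before the $k$th vanish, and the later ones sum to at most $2^{1-k}$ times the $k$th. So $q=a/(a+b)$ satisfies

$$q(2^{-k})\to1/2\ \text{ along even }k,\qquad q(2^{-k})\to1/4\ \text{ along odd }k .$$

Let

$$F(x,y)=(1-x)\big[(1-y)a(x)-yb(x)\big],\qquad H^*(x,y)=y+px,\qquad p=3/8-q(1).$$

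Then $F\in\mathcal C(M)$, $\operatorname{supinf}F=0$ and $\operatorname{argmaxinf}F=\{0,1\}$. The inf-projection of $F/t+H^*$ is

$$g_t(x)=\min\{(1-x)a(x)/t,\ 1-(1-x)b(x)/t\}+px .$$

For $x>0$, averaging the two terms with weights $1-q(x)$ and $q(x)$ gives

$$g_t(x)\le q(x)+px,\quad\text{with equality if }t=\tau(x):=(1-x)(a(x)+b(x)).\tag{3}$$

Put $t_k=\tau(2^{-k})$, so that $t_k\to0$. Consider points $x_k\to x$, possibly along a subsequence.

- If $0<x<1$, then $g_{t_k}(x_k)\to-\infty$.
- If $x=1$, then $\limsup g_{t_k}(x_k)\le3/8$ by (3). The limit $3/8$ is attained along the largest roots of $\tau=t_k$, which tend to $1$.
- If $x=0$, then $g_{t_k}(x_k)\le q(2^{-k})+o(1)$, with equality for $x_k=2^{-k}$.

To verify the last bound, use the monotonicity of $a$ and $b$. For $x_k\le2^{-k}$, the first term of the minimum is at most $q(2^{-k})/(1-2^{-k})$. For $x_k\ge2^{-k}$, the second is at most $1-(1-x_k)(1-q(2^{-k}))$.

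Now let $H$ be continuous with $\eta=\max|H-H^*|<1/16$. Replacing $H^*$ by $H$ changes $g_t$ by at most $\eta$.

Along even $k$, the quotient in (b) has lower limit at least $1/2-\eta>7/16$. This exceeds $3/8+\eta$, so the maxinf-points tend to $0$.

Along odd $k$, its lower limit is at least $3/8-\eta>1/4+\eta$. So the maxinf-points tend to $1$, and the upper limit of the quotient is at most $3/8+\eta<7/16$.

Hence, for every such $H$, neither the quotient nor the maxinf-points converge. $\square$
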